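# Best Bounds for Multistep Kantorovich Ratios Using Traces

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ be an $n\times n$ Hermitian positive definite matrix, not a multiple of $I$, and let $1\le m<n$. The $m$-step Kantorovich ratio of $A$ is the worst factor by which $m$ conjugate gradient steps reduce the energy norm of the error. We find its best upper bound in terms of $n$, $\operatorname{trace}A$ and $\operatorname{trace}A^2$ when $(\operatorname{trace}A)^2>(n-1)\operatorname{trace}A^2$. The extremal spectrum is unique, and it is described by the values of a Weierstrass function at the points which divide its real period into $m+3$ equal parts. Under the reverse strict inequality, these data give no bound below $1$. We also find the best bound in terms of $n$, $\operatorname{trace}A$ and $\det A$.

## 1 Introduction

Bounds for ratios of eigenvalues give rates of convergence. Let $A$ be Hermitian positive definite with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and put

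$$K:=\operatorname{trace}A,\qquad L:=\operatorname{trace}A^2,\qquad F:=n-\frac{K^2}{L}=\min_t\|I-tA\|_F^2 .$$

One step of steepest descent for $Ax=f$ multiplies the energy norm of the error by at most $(\lambda_1-\lambda_n)/(\lambda_1+\lambda_n)$. If $F<1$, the condition number bound in [13, 7] gives the best possible inequality

$$\frac{\lambda_1-\lambda_n}{\lambda_1+\lambda_n}\le\Big(\frac{F}{2-F}\Big)^{1/2}.\tag{1}$$

With accelerated steepest descent as motivation, Wolkowicz [12] bounds the *Kantorovich ratios* $(\lambda_k-\lambda_\ell)/(\lambda_k+\lambda_\ell)$ by solving a fractional program with the two traces as constraints.

Each of these ratios involves two eigenvalues. The exact worst-case factor for $m$ conjugate gradient steps, that is, for one cycle of $m$-step steepest descent, involves more. By Greenbaum [4], it is

$$\kappa_m(A)=\kappa_m(\lambda):=\min\Big\{\max_i|p(\lambda_i)|:\ \deg p\le m,\ p(0)=1\Big\}.\tag{2}$$

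We call this the *$m$-step Kantorovich ratio*, since $\kappa_1$ is the left-hand side of (1). What is the best guarantee that the two traces give for $m$ steps? To answer this we must solve the program

$$\begin{array}{ll}\max&\kappa_m(\lambda)\\ \text{subject to}&\sum_i\lambda_i=K,\quad \sum_i\lambda_i^2\le L,\quad \lambda_i>0,\ i=1,\dots,n.\end{array}\tag{3}$$

We solve (3) for all $1\le m<n$ and $0<F<1$. (See Theorem 1.) The solution is expressed by elliptic functions. The optimal value depends only on $m$ and $F$, and is asymptotic to $e^F(F/2m)^{m/2}$ as $m\to\infty$. There is an abrupt change at $F=1$. If $F\le1$, then $\kappa_3(A)\le1/3$, however large the condition number of $A$ may be. If $F>1$, the traces allow $\kappa_m(A)$ to be arbitrarily close to $1$, for every $m<n$.

The closest earlier results are the superlinear convergence estimates of Winther [11], Moret [8] and Kaporin [6]; see [3] for recent work. For example, if $A$ is scaled so that $K=L$, Moret's estimate gives $\kappa_m\le\lambda_n^{-m}(F/m)^{m/2}$. Such estimates also apply when $F>1$, but they use further information, such as $\lambda_n$. To our knowledge the optimal value of (3) was not known for $m\ge2$.

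Kaporin [5] uses the trace and the determinant instead; see also [1]. His estimate for the conjugate gradient residuals implies

$$\kappa_m(A)\le(C^{1/m}-1)^{m/2},\qquad C:=\frac{(K/n)^n}{\det A}.\tag{4}$$

Our method also gives the best bound for $\kappa_m$ in terms of $C$, for all $C>1$ and $m<n$. (See Theorem 2.)

### 1.1 Outline

Section 2 replaces $\kappa_m$ by a ratio of minors of a tridiagonal matrix, and finds two identities satisfied by the gradient of this ratio. In Section 3 these identities reduce the Karush-Kuhn-Tucker (KKT) conditions to a recurrence, which we solve. We then obtain the shadow price, the behaviour at $F=1$, and the asymptotics. Section 4 treats the determinant.

## 2 Optimality Conditions

### 2.1 A Fractional Objective Function

Throughout, $T$ is a real positive definite tridiagonal matrix with rows numbered $0,\dots,m$. We write

$$T_{jj}=a_j,\qquad T_{j-1,j}=-\beta_j\le0,\qquad b_j=\beta_j^2 .$$

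Let $T'$ and $T''$ be obtained by deleting the last, respectively the first, row and column. Define

$$\phi(T):=\frac{b_1\cdots b_m}{\det T'\,\det T''}=\frac{(T^{-1})_{0m}^2}{(T^{-1})_{00}(T^{-1})_{mm}}<1.\tag{5}$$

The equality is Cramer's rule. The next lemma combines Greenbaum's formula for $\kappa_m$ [4] with the construction of persymmetric Jacobi matrices in [2].

**Lemma 1.** *We have $\phi(T)\le\kappa_m(T)^2$. Conversely, if $\lambda$ is a positive vector with $\kappa_m(\lambda)>0$, then there is a $T$ whose eigenvalues are $m+1$ of the $\lambda_i$ and for which $\phi(T)=\kappa_m(\lambda)^2$.*

*Proof.* We can assume that all $b_j>0$. Then $T$ has distinct eigenvalues $\mu_0,\dots,\mu_m$. Let $\chi$ be its characteristic polynomial and let $\ell_i$ be the Lagrange polynomials for these nodes. Since $p(0)=\sum_i\ell_i(0)p(\mu_i)$ when $\deg p\le m$, we have

$$\kappa_m(T)=1\Big/\sum_i|\ell_i(0)|,\qquad \sum_i\ell_i(0)=1,\qquad \ell_i(0)=\frac{-\chi(0)}{\mu_i\chi'(\mu_i)} .$$

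Let $x_i,y_i$ be the first and last components of the $i$-th unit eigenvector. The residues of the corner entry of the resolvent give $x_iy_i=(-1)^m\beta_1\cdots\beta_m/\chi'(\mu_i)$. Thus $x_iy_i/\mu_i$ is proportional to $\ell_i(0)$. By the Cauchy-Schwarz inequality,

$$\phi(T)=\frac{(\sum x_iy_i/\mu_i)^2}{(\sum x_i^2/\mu_i)(\sum y_i^2/\mu_i)}\le\frac{(\sum x_iy_i/\mu_i)^2}{(\sum|x_iy_i|/\mu_i)^2}=\kappa_m(T)^2 .$$

If $x_i^2$ is proportional to $1/|\chi'(\mu_i)|$, then so is $y_i^2$, and equality holds. For any distinct positive $\mu_i$, the Lanczos process applied to $\operatorname{diag}(\mu_i)$ with this starting vector $x$ produces such a $T$.

Finally, the polynomials in (2) form an affine space of dimension $m$. By Helly's theorem, $\kappa_m(\lambda)$ equals the value of $\kappa_m$ on some $m+1$ of the $\lambda_i$. These are distinct when $\kappa_m(\lambda)>0$. ■

### 2.2 The Gradient

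Suppose that all $b_j>0$, and put

$$g_j:=-\frac{\partial\log\phi}{\partial a_j}\quad(0\le j\le m),\qquad h_j:=b_j\frac{\partial\log\phi}{\partial b_j}\quad(1\le j\le m),\qquad h_0=h_{m+1}:=0 .$$

Let $\mathscr V$ be the two dimensional space of vectors $x\in\mathbb R^{m+1}$ with $(Tx)_j=0$ for $0<j<m$. For $x,y\in\mathscr V$, the Wronskian

$$W(x,y):=\beta_j(x_{j-1}y_j-x_jy_{j-1})$$

is independent of $j$. Let $\xi,\eta$ be the basis of $\mathscr V$ with $(\xi_0,\xi_m)=(1,0)$ and $(\eta_0,\eta_m)=(0,1)$. Their other entries are positive, because a positive definite tridiagonal matrix with negative off-diagonal entries has an entrywise positive inverse. If $H=(\xi\ \eta)S(\xi\ \eta)^T$, with $S$ symmetric of order two, then

$$b_j\big(H_{j-1,j}^2-H_{j-1,j-1}H_{jj}\big)=-W(\xi,\eta)^2\det S,\qquad j=1,\dots,m.\tag{6}$$

**Lemma 2.** *Write $\phi(T)=1/\cosh^2\Theta$, with $\Theta>0$. Then all $g_j>0$, and*

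$$h_j+h_{j+1}=a_jg_j,\qquad j=0,\dots,m,\tag{7}$$

$$h_j^2-b_jg_{j-1}g_j=\tanh^2\Theta,\qquad j=1,\dots,m,\tag{8}$$

$$\Theta=\sum_{j=1}^m\operatorname{artanh}\frac{\tanh\Theta}{h_j}.\tag{9}$$

*Proof.* By (5), $\phi$ is invariant under positive diagonal congruence. So it is unchanged when $a_j,b_j,b_{j+1}$ are multiplied by a common factor. Differentiating in this factor gives (7).

Put $\omega=W(\xi,\eta)=\beta_1\eta_1$. The Schur complement of $T$ on the indices $0,m$ is

$$(\xi\ \eta)^TT(\xi\ \eta)=:\begin{pmatrix}\alpha&-\omega\\-\omega&\alpha'\end{pmatrix}.$$

Its inverse consists of the four corner entries of $T^{-1}$, so that $\phi=\omega^2/(\alpha\alpha')$. Its differential is $(\xi\ \eta)^T\,dT\,(\xi\ \eta)$, since $d\xi$ and $d\eta$ are supported on $0<j<m$, where $T\xi$ and $T\eta$ vanish. Therefore

$$d\log\phi=-\operatorname{trace}(G\,dT),\qquad G:=\frac{\xi\xi^T}{\alpha}+\frac{\eta\eta^T}{\alpha'}+\frac{\xi\eta^T+\eta\xi^T}{\omega}.\tag{10}$$

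Thus $g_j=G_{jj}$ and $h_j=\beta_jG_{j-1,j}$. Now $G=\frac12(yz^T+zy^T)$ for the positive vectors

$$y=\frac{\xi}{\sqrt\alpha}+e^{-\Theta}\frac{\eta}{\sqrt{\alpha'}},\qquad z=\frac{\xi}{\sqrt\alpha}+e^{\Theta}\frac{\eta}{\sqrt{\alpha'}},$$

and $W(y,z)=2\tanh\Theta$. Hence

$$g_j=y_jz_j>0,\qquad h_j+\tanh\Theta=\beta_jy_{j-1}z_j,\qquad h_j-\tanh\Theta=\beta_jy_jz_{j-1}.$$

Multiplying the last two equations gives (8). Dividing them and taking the product over $j$ gives

$$\prod_{j=1}^m\frac{h_j+\tanh\Theta}{h_j-\tanh\Theta}=\frac{z_m/y_m}{z_0/y_0}=e^{2\Theta},$$

which is (9). ■

## 3 Generating the Bound from Two Traces

### 3.1 The Explicit Solution

For $-1<q<1$ and real $x\notin\pi\mathbb Z$, let

$$\wp(x):=\frac1{\sin^2x}-\frac13+16\sum_{k\ge1}\frac{kq^k}{1-q^k}\sin^2kx,\qquad Z(x):=\cot x+4\sum_{k\ge1}\frac{q^k}{1-q^k}\sin2kx .$$

When $q=e^{2\pi i\tau}\ne0$, these are the Weierstrass function of the lattice $\pi(\mathbb Z+\tau\mathbb Z)$ and, up to a linear term, its zeta function. We use the following classical facts [9], which include the limiting case $q=0$.

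The function $\wp$ is even, has period $\pi$, and has negative derivative on $(0,\pi/2)$. With $\Lambda:=Z(x)+Z(y)-Z(x+y)$,

$$\Lambda=-\frac12\,\frac{\wp'(x)-\wp'(y)}{\wp(x)-\wp(y)},\qquad \Lambda^2=\wp(x)+\wp(y)+\wp(x+y),\tag{11}$$

$$Z(x+y)-Z(x-y)-2Z(y)=\frac{\wp'(y)}{\wp(y)-\wp(x)}.\tag{12}$$

Now consider a real cubic $Y^2=4X^3-\mathrm g_2X-\mathrm g_3$ which is either nonsingular or has an isolated real node. There are unique $q\in(-1,1)$ and $\sigma>0$ such that its unbounded component is parametrized by

$$(X,Y)=\big(\sigma^2\wp(x),\ \sigma^3\wp'(x)\big),\qquad x\in\mathbb R/\pi\mathbb Z.\tag{13}$$

This map is an isomorphism for the chord and tangent group law. If there is an oval, it lies to the left of this component, and the double of any of its points lies on this component. For the remaining singular cubics, the group of smooth real points is isomorphic to $(\mathbb R,+)$ or $\mathbb R^\times$.

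**Theorem 1.** *Suppose that $1\le m<n$, $K>0$ and $(n-1)L<K^2<nL$, so that $0<F<1$. Put $\delta=\pi/(m+3)$. There is exactly one $q\in(-1,1)$ with $\wp(\delta)>0$ and*

$$F=\frac{m+1}{2}-\frac{(m+3)Z(\delta)}{\sqrt{12\,\wp(\delta)}}.\tag{14}$$

*For this $q$, let $T_*$ be the tridiagonal matrix with*

$$a_j=\frac12+\frac{Z(\delta)+Z((j+1)\delta)-Z((j+2)\delta)}{\sqrt{12\,\wp(\delta)}},\qquad b_j=\frac{\wp(\delta)-\wp((j+1)\delta)}{12\,\wp(\delta)}.\tag{15}$$

*Then the solution of (3) is unique up to order. It is the spectrum of $(L/K)(T_*\oplus I_{n-m-1})$, and it satisfies $\sum\lambda_i^2=L$. The optimal value is*

$$\kappa_m^*(F)=1\Big/\cosh\Big(\sum_{j=1}^m\operatorname{artanh}\frac{\sqrt\Delta}{b_j}\Big),\qquad\Delta:=b_1^2-b_1(1-a_0)(1-a_1).\tag{16}$$

*Proof.* We derive necessary conditions, show that they have only one solution, and then identify that solution.

*(i) The KKT conditions.* Scaling $\lambda$ does not change $\kappa_m$, and every feasible $\lambda$ satisfies $\sum(1-K\lambda_i/L)^2\le F$. By Lemma 1, the squared optimal value of (3) is at most the optimal value of

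$$\max\Big\{\phi(T):\ \|I-T\|_F^2=\sum_{j=0}^m(1-a_j)^2+2\sum_{j=1}^mb_j\le F,\ \ b_j\ge0\Big\}.\tag{17}$$

Since $F<1$, the feasible set is a compact set of positive definite matrices. The maximum is attained and is positive, so all $b_j>0$ at a solution. The gradient of the norm constraint is nonzero. Apply the KKT conditions to $\log\phi$, with multiplier $\nu/2\ge0$. Writing $c_j:=1-a_j$, we get

$$g_j=\nu c_j,\qquad h_j=\nu b_j .$$

As $g_j>0$, we have $\nu>0$ and $c_j>0$, and the norm constraint is binding. Put $b_0=b_{m+1}=0$. Then (7) and (8) become

$$b_j+b_{j+1}=c_j(1-c_j),\qquad j=0,\dots,m,\tag{18a}$$

$$b_j^2-b_jc_{j-1}c_j=\Delta,\qquad j=1,\dots,m,\tag{18b}$$

where $\sqrt\Delta=\tanh\Theta/\nu$. Summing (18a) and using the binding constraint yields

$$c_0+\dots+c_m=F.\tag{18c}$$

*(ii) A recurrence.* Consider any solution of (18) with $c_0,\dots,c_m,b_1,\dots,b_m$ positive, where $\Delta$ is also an unknown. By (18a), the difference of the left-hand sides of (18b) for $j$ and $j+1$ is

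$$c_j\big[b_j(1-c_{j-1}-c_j)-b_{j+1}(1-c_j-c_{j+1})\big].$$

So, given (18a), condition (18b) is equivalent to

$$b_j(1-c_{j-1}-c_j)=\gamma,\qquad j=1,\dots,m,\tag{19}$$

for some constant $\gamma$. Here $\gamma>0$, because $F<1$. From $b_1=c_0(1-c_0)$ we get $\Delta=\gamma c_0$, and similarly $\Delta=\gamma c_m$. Thus $c_0=c_m=:c<\frac12$. Put

$$u_j:=c_j-c,\qquad w:=1-2c,\qquad S_j:=u_{j-1}+u_j+u_{j+1},\qquad v_j:=w-S_j .$$

Substituting $\Delta=cb_j(1-c_{j-1}-c_j)$ in (18b) gives

$$b_j=c(1-c)+u_{j-1}u_j,\qquad j=1,\dots,m.\tag{20}$$

Then (18a) and (18c) give

$$u_jv_j=c(1-c)\quad(0<j<m),\qquad u_0=u_m=0,\qquad (m+1)c+\sum_ju_j=F.\tag{21}$$

For $0<j<m$ we have $v_j=1+c-(c_{j-1}+c_j+c_{j+1})>0$, and so $u_j>0$. This implies $v_j<1-c$, and so $u_j>c$.

Since $b_1=b_m$, (19) gives $u_1=u_{m-1}$. The recurrence in (21) determines $u_{j+1}$ from $u_{j-1},u_j$, and it is unchanged when the indices are reversed. Hence $u_j=u_{m-j}$ for all $j$.

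*(iii) Uniqueness.* We show that $F$ determines $c$ and $u$. If $m=1$, then $c=F/2$.

Let $2\le m\le5$. By (21), $w-\sum u_j=1-F+(m-1)c>0$. Define

$$\rho:=1\Big/\Big(w-\sum_ju_j\Big),\qquad r:=1+\rho u_1>1,\qquad D:=\rho w,\qquad R:=\rho^2c(1-c).$$

Then $\rho^2=D^2+4R$. For $m=4,5$, symmetry and the equation $u_1v_1=u_2v_2$ give $u_2=ru_1$. We obtain the following values, where $N:=(m-1)D+1-(m-1)^2R$.

| $m$ | $D$ | $R$ | $N$ |
|---|---|---|---|
| 2 | $r$ | $r-1$ | $2$ |
| 3 | $2r-1$ | $r-1$ | $3$ |
| 4 | $r^2+r-1$ | $r(r-1)$ | $4-6(r-1)^2$ |
| 5 | $2r^2-1$ | $r^2(r-1)$ | $5-8(r-1)^2(2r+1)$ |

In particular, $r$ determines $c$ and $u$. The last equation in (21) reads $\frac{m+1}2-F=(\frac{m-1}2D+1)/\rho$. Squaring, we get

$$(1-F)(m-F)=\frac{N}{D^2+4R}.\tag{22}$$

For $r>1$ the numerator is nonincreasing and the denominator is strictly increasing. The left-hand side is positive, so (22) has at most one root $r>1$.

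Now let $m\ge6$. From (21) and $u_i>c$ for $0<i<m$,

$$v_j>(m-1)c+\sum_{|i-j|>1}u_i\ge(2m-5)c\ge7c.\tag{23}$$

We claim that $S_j<v_j$ for all $0<j<m$. Choose $j$ to minimize $v_j$. It then maximizes $S_j$ and $u_j$, so that $v_jS_j\le3v_ju_j=3c(1-c)$. Suppose that $S_j\ge v_j$, i.e. $S_j\ge w/2\ge v_j$. Then $7c(1-2c)/2\le3c(1-c)$, which gives $c\ge1/8$. This contradicts $7c<v_j\le1/2$, and proves the claim.

Let $(c,u)$ and $(c',u')$ be two solutions, with $c\le c'$. The functions

$$\Phi_j(x):=\frac{c(1-c)}{w-x_{j-1}-x_j-x_{j+1}},\qquad 0<j<m,\quad x_0=x_m=0,$$

are convex on the set where the denominators are positive. This set contains $u$ and $u'$. We have $\Phi(u)=u$ and, since $c\le c'<\frac12$, also $\Phi(u')\le u'$. Let $J\ge0$ be the Jacobian of $\Phi$ at $u$. Convexity gives

$$u'-u\ge J(u'-u).$$

By the claim, $(Ju)_j=u_jS_j/v_j<u_j$. So $J$ has spectral radius less than $1$, and $(I-J)^{-1}$ is entrywise nonnegative. Thus $u'\ge u$. The last equation in (21) now forces $c'=c$ and $u'=u$.

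*(iv) The elliptic functions.* Put $s_j:=\frac12-c_j$, and consider the cubic

$$Y^2=f(t):=\gamma^2-4\gamma s_0t+t^2-4t^3 .$$

It has Weierstrass form in the coordinates $X=\frac1{12}-t$ and $Y$. By (18) and (19), for $1\le j\le m$,

$$b_jb_{j+1}=b_jc_j(1-c_j)-b_j^2=\gamma c_j-\Delta=\gamma(s_0-s_j).$$

The two outer expressions also agree for $j=0$. Since $b_j+b_{j+1}=\frac14-s_j^2$, we get

$$f(t)-(2s_jt-\gamma)^2=-4t(t-b_j)(t-b_{j+1}),\qquad j=0,\dots,m.$$

So the line $Y=2s_jt-\gamma$ meets the cubic, counting multiplicity, at the three points with $(t,Y)$ coordinates

$$P:=(0,-\gamma),\qquad P_{j+1}:=(b_j,\,2s_jb_j-\gamma),\qquad(b_{j+1},\,2s_jb_{j+1}-\gamma).$$

For $j<m$, (19) says that $b_{j+1}(s_j+s_{j+1})=\gamma$, so the third point is $-P_{j+2}$. For $j=m$ the third point is $P$. The point $P_1=P$ is smooth, as $\gamma\ne0$. By induction all the $P_k$ are smooth, and

$$P_k=kP\quad(1\le k\le m+1),\qquad(m+2)P=-P .$$

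Thus $P$ has order exactly $m+3\ge4$. This excludes the groups $(\mathbb R,+)$ and $\mathbb R^\times$, so (13) applies.

The point $2P$ lies on the unbounded component, and $P$ has a larger $X$ coordinate because $b_1>0$. Hence $P$ lies on that component too, and its multiples correspond to the multiples of $\delta$. Among its nonzero multiples, $P$ has the largest $X$ coordinate, and its $Y$ coordinate is negative. So $P$ corresponds to $x=\delta$. We conclude that

$$\sigma^2\wp(\delta)=\tfrac1{12},\qquad b_j=\tfrac1{12}-\sigma^2\wp((j+1)\delta).$$

The line through $P$ and $P_{j+1}$ (the tangent, if $j=0$) has slope $-2s_j$ in the $(X,Y)$ plane. The first formula in (11) gives

$$s_j=\sigma\big[Z(\delta)+Z((j+1)\delta)-Z((j+2)\delta)\big].$$

As $a_j=\frac12+s_j$, this proves (15). Since $Z((m+2)\delta)=-Z(\delta)$, the sum of the $s_j$ telescopes to $(m+3)\sigma Z(\delta)$. So (18c) is (14).

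Conversely, suppose that $q$ satisfies (14) with $\wp(\delta)>0$. Define $a_j,b_j$ by (15) and put $\sigma=(12\wp(\delta))^{-1/2}$. Then $b_1,\dots,b_m>0$, by the monotonicity and symmetry of $\wp$. The second formula in (11) gives (18a), and hence $0<c_j<1$. Formula (12) gives (19) with $\gamma=-\sigma^3\wp'(\delta)$, and (14) gives (18c). By (iii), we have the same solution as before. The cubic belonging to $(q,\sigma)$ passes through $(X,Y)=(\frac1{12},-\gamma)$ with slope $-2s_0$. This determines $\mathrm g_2$ and $\mathrm g_3$, and therefore $q$.

*(v) Return to (3).* We have shown that $T_*$ is the only solution of (17). Since $\tanh\Theta/h_j=\sqrt\Delta/b_j$, (9) shows that $\sqrt{\phi(T_*)}$ is the number in (16). By (18a) and (18c),

$$\operatorname{trace}T_*=\operatorname{trace}T_*^2=m+1-F .$$

So $A_*:=(L/K)(T_*\oplus I_{n-m-1})$ has $\operatorname{trace}A_*=K$ and $\operatorname{trace}A_*^2=L$. By Lemma 1, $\kappa_m(A_*)\ge\kappa_m(T_*)\ge\sqrt{\phi(T_*)}$, and so the spectrum of $A_*$ solves (3).

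If $\lambda$ is any solution, the matrix which Lemma 1 assigns to $K\lambda/L$ solves (17), and hence equals $T_*$. Its eigenvalues already contribute $F$ to $\sum(1-K\lambda_i/L)^2\le F$. The remaining $\lambda_i$ must therefore equal $L/K$. ■

The recurrence in (21) belongs to the family of integrable maps in [10], whose solvability by elliptic functions is well known. In our problem it arises from the KKT conditions, and the boundary conditions single out a point of order $m+3$.

**Corollary 1.** *Let $A$ be Hermitian positive definite, with $0<F<1$ and $1\le m<n$. Then $\kappa_m(A)\le\kappa_m^*(F)$, with equality if and only if $A$ is unitarily similar to $(L/K)(T_*\oplus I_{n-m-1})$.* ■

*Example 1.* For small $m$, part (iii) of the proof gives algebraic formulae. For $m=1$ we get $\phi=c/(1-c)$ with $c=F/2$, which is (1).

For $m=2$ we have $\kappa_2^*=b_1/(a_0a_1-b_1)=\rho c$ and $1-F=1/\rho-c$. With (22), this yields

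$$\kappa_2^*(F)=1-\Big(\frac{2(1-F)}{2-F}\Big)^{1/2}.$$

For $m=3$ we have $b_1=a_0c$ and $b_2=a_1c_1-a_0c$, so that $\det T_*'=a_0(a_1/\rho+cu_1)$. Thus

$$\kappa_3^*(F)=\frac{\rho c\sqrt{b_2}}{a_1+\rho c\,u_1},\tag{24}$$

where

$$\rho^2=4r^2-3=\frac3{(1-F)(3-F)},\qquad \rho c=\frac{\rho-2r+1}2,\qquad u_1=\frac{r-1}\rho,$$

$a_1=1-c-u_1$ and $b_2=c(1-c)+u_1^2$. ■

### 3.2 Sensitivity Analysis

The Lagrange multiplier in (17) measures how the bound responds to a change in the traces.

**Corollary 2.** *For $0<F<1$, with $\Delta$ as in (16),*

$$\frac{d}{dF}\log\kappa_m^*(F)=\frac14\Big(\frac{1-\kappa_m^*(F)^2}{\Delta}\Big)^{1/2}>0 .$$

*Proof.* Write $T=I-\sqrt F\,E$ in (17). Then $E$ ranges over a fixed compact set, the objective function is smooth in $(F,E)$, and the maximizer is unique. By Danskin's theorem we may differentiate the optimal value with $E$ held fixed. The KKT conditions give $d\log\phi/dF=\nu/2$, where $\nu=\tanh\Theta/\sqrt\Delta$. ■

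Example 1 shows that the bounds for one and two steps tend to $1$ as $F\uparrow1$. From three steps on, the optimal value jumps at $F=1$.

**Corollary 3.** *Let $A$ be Hermitian positive definite of order $n$.*

1. *If $K^2\ge(n-1)L$, then $\kappa_3(A)\le1/3$. For each $n\ge4$ the constant is best possible.*
2. *If $K^2<(n-1)L$ and $1\le m<n$, then the supremum of $\kappa_m$ over the positive definite matrices with the same $n$, $K$ and $L$ is $1$.*

*Proof.* Let $F\uparrow1$ in (24). Then $r\to\infty$, so that $\rho c$, $u_1$ and $a_1$ tend to $\frac12$, and $b_2\to\frac14$. Hence $\kappa_3^*(F)$ increases to $\frac13$. This proves the first part for $F<1$, since $\kappa_3(A)=0$ if $F=0$ or $n\le3$.

If $F=1$ and $\kappa_3(A)>0$, take the matrix $T$ which Lemma 1 assigns to $K\lambda/L$. For $0<\varepsilon<1$, the matrix $(1-\varepsilon)T+\varepsilon I$ is feasible for (17) with $(1-\varepsilon)^2$ in place of $F$. Letting $\varepsilon\downarrow0$ gives $\phi(T)\le\frac19$.

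In the second part, $1<K^2/L<n-1$. On the strictly decreasing positive vectors in $\mathbb R^{n-1}$, the ratio $(\sum x_i)^2/\sum x_i^2$ takes values on both sides of $K^2/L$. Join two such vectors by a segment. For each small $\varepsilon>0$, there is an $x$ on this segment for which $\lambda=(x,\varepsilon)$ has ratio exactly $K^2/L$. A multiple of $\lambda$ then has the required traces.

Along the segment, the $n-1\ge m$ entries of $x$ stay uniformly separated from each other and from $0$. So the polynomials in (2) with $|p(x_i)|\le1$ for all $i$ have uniformly bounded coefficients, and they satisfy $p(\varepsilon)=1+O(\varepsilon)$. Thus $\kappa_m(\lambda)\ge1-O(\varepsilon)$. ■

**Corollary 4.** *As $m\to\infty$, uniformly for $0<F<1$,*

$$\kappa_m^*(F)=e^F\Big(\frac F{2m}\Big)^{m/2}\big(1+O(1/m)\big).$$

*Proof.* By (21) and (23), $c<u_j<1/(2m-5)$ for $0<j<m$. So all $c_j=O(1/m)$. Then (19), (18a) and (18c) give

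$$b_j=\frac F{2m}\big(1+O(1/m)\big)\quad(1\le j\le m),\qquad c_j=\frac Fm\big(1+O(1/m)\big)\quad(0<j<m).$$

The mean of $b_1,\dots,b_m$ is

$$\bar b=\frac{F-\sum c_j^2}{2m}=\frac F{2m}\Big(1-\frac Fm+O(m^{-2})\Big).$$

The numbers $b_j/\bar b-1$ are $O(1/m)$ and sum to zero. Hence

$$b_1\cdots b_m=e^{-F}\Big(\frac F{2m}\Big)^m\big(1+O(1/m)\big).$$

The pivots of $T_*$ satisfy $d_0=a_0$ and $d_j=a_j-b_j/d_{j-1}$. For large $m$, induction gives $\frac12\le d_j\le1$. It follows that $d_j=1+O(1/m)$, and then that $d_j=1-c_j-b_j+O(m^{-2})$. By symmetry,

$$\det T_*''=\det T_*'=d_0\cdots d_{m-1}=e^{-3F/2}\big(1+O(1/m)\big).$$

Substitution in (5) completes the proof. ■

## 4 The Trace and the Determinant

By Corollary 3, other data are needed when $F>1$. We now suppose that the determinant is known, and consider

$$\begin{array}{ll}\max&\kappa_m(\lambda)\\ \text{subject to}&\sum_i\lambda_i=K,\quad\prod_i\lambda_i\ge(K/n)^n/C,\quad\lambda_i>0,\ i=1,\dots,n.\end{array}\tag{25}$$

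Let $U_k$ denote the Chebyshev polynomial of the second kind.

**Theorem 2.** *Suppose that $1\le m<n$, $K>0$ and $C>1$. Let $x$ be the unique root of*

$$(2x)^{m+1}=C\,U_{m+1}(x),\qquad x>\cos\frac\pi{m+2}.\tag{26}$$

*Then the solution of (25) is unique up to order. It consists of the numbers*

$$\frac Kn\Big(1-\frac1x\cos\frac{j\pi}{m+2}\Big),\qquad j=1,\dots,m+1,$$

*and $n-m-1$ copies of $K/n$. The product constraint is binding, and the optimal value is $1/U_m(x)$.*

*Proof.* Scale so that $K=n$. Every feasible $\lambda$ satisfies $\sum(\lambda_i-1-\log\lambda_i)\le\log C$, and each term is nonnegative. By Lemma 1, the squared optimal value is at most that of

$$\max\{\phi(T):\ \operatorname{trace}T-(m+1)-\log\det T\le\log C\}.\tag{27}$$

The feasible set is compact, and all $b_j>0$ at a solution. The gradient of the constraint is nonzero there, because $(T^{-1})_{01}>0$. By (10), the KKT conditions for $\log\phi$ are

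$$G_{ij}=\nu\,(T^{-1}-I)_{ij},\qquad|i-j|\le1.\tag{28}$$

Since $G_{jj}>0$, we have $\nu>0$, and the constraint is binding.

Multiplying $a_j,b_j,b_{j+1}$ by $t$ leaves $\phi$ unchanged, and adds $(t-1)a_j-\log t$ to the constraint function. The derivative at $t=1$ must vanish, so $a_j=1$.

The inverse of an irreducible tridiagonal matrix has the form $(T^{-1})_{ij}=y_iz_j$ for $i\le j$. Here $y$ and $z$ are multiples of the last and first columns of $T^{-1}$, and so lie in $\mathscr V$. Thus (6) applies to $H:=G-\frac\nu2(yz^T+zy^T)$. By (28),

$$H_{jj}=-\nu,\qquad\beta_jH_{j-1,j}=\tfrac\nu2W(y,z).$$

So (6) says that $\nu^2\big(\frac14W(y,z)^2-b_j\big)$ is independent of $j$. Hence all the $\beta_j$ have a common value, which we write as $1/(2x)$.

This Toeplitz matrix has eigenvalues $1-x^{-1}\cos\frac{j\pi}{m+2}$ and leading principal minors $U_k(x)/(2x)^k$. It is positive definite exactly when $x>\cos\frac{\pi}{m+2}$. Pairing the eigenvalues with indices $j$ and $m+2-j$ shows that its determinant increases strictly from $0$ to $1$ on this interval. The binding constraint is $\det T=1/C$. This is (26), which therefore has a unique root. By (5), $\phi(T)=1/U_m(x)^2$.

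The spectrum of $T\oplus I_{n-m-1}$ is feasible for (25), and it is optimal by Lemma 1. Any other solution contains the eigenvalues of $T$, again by Lemma 1. These already contribute $\log C$ to $\sum(\lambda_i-1-\log\lambda_i)$, so its remaining entries equal $1$. ■

**Corollary 5.** *Let $A$ be Hermitian positive definite and not a multiple of $I$, and let $1\le m<n$. With $C$ as in (4) and $x$ as in (26),*

$$\kappa_m(A)\le\frac1{U_m(x)}<1.$$

*Equality holds on the left if and only if $A$ has the spectrum in Theorem 2.* ■

For example, $\kappa_2(A)\le(C-1)/(C+1)$, while (4) gives $C-1$. In general the right-hand side of (4) is less than $1$ only when $m>\log_2C$.

## 5 Conclusion

We have found the best bound for the $m$-step Kantorovich ratio, $m<n$, from two traces when $0<F<1$, and from the trace and determinant when $C>1$. The extremal spectra have at least $m+1$ distinct values, so they cannot be found by grouping the eigenvalues into two or three blocks, as in [12]. Taking the entries of a tridiagonal matrix as the variables makes the programs solvable, because the gradient of the objective function is then the tridiagonal part of a matrix of rank two.

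Two related programs are not solved here. One prescribes $\operatorname{trace}A$, $\operatorname{trace}A^2$ and $\det A$ together. The other adds a lower bound for $\lambda_n$ to (3) when $F>1$.
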